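# The Role of Linear Structure in Online Ball Chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,d)$ be a metric space. In the ball chasing problem, an online player must enter each of a sequence of closed balls and pays for the distance traveled. Finite-dimensional normed spaces admit deterministic algorithms with finite competitive ratio, whereas Papazov (2023) constructed doubling spaces that do not. We ask whether a doubling space with as much symmetry as a vector space can be chaseable without being linear.

For deterministic algorithms, we give a negative answer in three settings. A locally compact, geodesic, homogeneous and self-similar metric space is chaseable if and only if it is a finite-dimensional normed space. A finitely generated group of polynomial growth has a chaseable word metric if and only if it is virtually abelian. A doubling Riemannian cover of a closed manifold is chaseable if and only if it is Euclidean. The main step shows that the competitive ratio is infinite in every non-abelian Carnot group, for every norm on its first layer.

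## 1 Introduction and Related Work

In the Ball Chasing (BC) problem over a metric space $(X,d)$, a player starts at $x_0\in X$. At turn $t$, an adversary reveals a closed ball $B_t=\bar B(c_t,r_t)$ with $r_t\ge0$, and the player picks $x_t\in B_t$. After $T$ turns, we compare

$$\mathtt{cost}_T=\sum_{t=1}^T d(x_{t-1},x_t)\qquad\text{with}\qquad \mathtt{opt}_T=\inf_{y_0=x_0,\ y_t\in B_t}\ \sum_{t=1}^T d(y_{t-1},y_t).$$

**Definition 1.1.** The competitive ratio $R(X)\in[1,\infty]$ is the infimum of all $C\ge1$ for which some deterministic online algorithm guarantees $\mathtt{cost}_T\le C\cdot\mathtt{opt}_T$ for every starting point and every request sequence. We call $X$ *chaseable* if $R(X)<\infty$.

Over a normed space, BC is a special case of the convex body chasing problem of Friedman and Linial (1993). Bubeck et al. (2019) gave the first competitive algorithm for that problem in all dimensions. Argue et al. (2021) and Sellke (2023) brought the ratio down to linear, and Sellke's algorithm is $n$-competitive for every norm on $\mathbb R^n$. Christianson (2026) recently gave a linear lower bound for convex body chasing in every norm.

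Papazov (2023) asked whether the doubling or Assouad dimension controls BC over general metric spaces, and showed that neither does. Here a space is *doubling* if every ball can be covered by a bounded number of balls of half the radius. His counterexamples attach faraway ball centers to a grid, so that balls cut out arbitrary subsets of the grid. He left open which conditions make BC tractable when no linear structure is present.

Those counterexamples have neither geodesics nor a transitive group of isometries. It is therefore natural to try doubling spaces that have both. The standard example is the Heisenberg group, which has geodesics, translations and dilations, and in which all balls have the same shape. This leads to our question.

> Can a doubling space with as much symmetry as a vector space be chaseable without being linear?

To our knowledge, BC has not been studied over such spaces. The closest lower bound we know is Lemma 2.3 of Bubeck et al. (2021), which says that unions of two intervals cannot be chased on the line. Our adversaries exploit a similar gap, which they must find on the boundary of a single ball.

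**Our Results.** A metric space is *homogeneous* if its isometries act transitively. It is *self-similar* if some bijection of the space multiplies all distances by a fixed $\lambda>1$. Our main theorem characterizes normed spaces by an algorithmic property.

**Theorem 1.2.** *Let $X$ be a locally compact, geodesic, homogeneous and self-similar metric space. Then $R(X)<\infty$ if and only if $X$ is isometric to a finite-dimensional normed space.*

Le Donne (2015) proved that the spaces satisfying these four hypotheses are exactly the sub-Finsler Carnot groups, which we recall in Section 3. All of them are doubling. Theorem 1.2 thus says that $R=\infty$ for every non-abelian Carnot group, whatever its step and its norm.

Our second result is the discrete counterpart. We write $d_S$ for the word metric of a finite symmetric generating set $S$. It follows from Gromov (1981) that a word metric is doubling exactly when the group has polynomial growth. A group is *virtually abelian* if it has an abelian subgroup of finite index.

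**Theorem 1.3.** *Let $\Gamma$ be a finitely generated group of polynomial growth. If $\Gamma$ is not virtually abelian, then $R(\Gamma,d_S)=\infty$ for every $S$. If $\Gamma$ is virtually abelian, then $R(\Gamma,d_S)<\infty$ for some $S$.*

For Riemannian manifolds, we find an obstruction that needs no symmetry.

**Theorem 1.4.** *Let $M$ be a complete, connected, smooth Riemannian manifold without boundary. If $R(M)<\infty$, then every geodesic of $M$ is globally minimizing. If in addition $M$ is a doubling Riemannian cover of a closed manifold, or has nonnegative Ricci curvature, then $M$ is isometric to Euclidean space.*

In particular, every non-flat smooth $\mathbb Z^n$-periodic Riemannian metric on $\mathbb R^n$ has $R=\infty$. For $n\ge2$, such metrics exist with bi-Lipschitz distortion arbitrarily close to $1$. Hence no bi-Lipschitz invariant decides chaseability, even among smooth periodic metrics on the plane.

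**Remark 1.5.** Trees show that homogeneity in Theorem 1.2 and polynomial growth in Theorem 1.3 are needed. In a tree, the point $x_t\in B_t$ nearest to $x_{t-1}$ satisfies $d(x_{t-1},x_t)=d(x_{t-1},y_t)-d(x_t,y_t)$ for every $y_t\in B_t$. Summing over $t$ shows that the greedy player is $1$-competitive. This applies to three rays glued at a point, and to free groups with their standard generators.

Our lower bounds concern deterministic players and unrestricted request sequences. We make no claim about randomized players or nested requests.

## 2 Competitive Ratio Bounds through Hubs

In this section, we show that a competitive algorithm supplies a weak substitute for the average of finitely many points. All of our lower bounds come from proving that no such substitute exists.

**Definition 2.1.** Let $m\ge2$. A point $x\in X$ is a *hub* of $y_1,\dots,y_m\in X$ if for every $c\in X$ there are indices $i\ne j$ with

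$$d(c,x)\le\tfrac12\big(d(c,y_i)+d(c,y_j)\big).$$

We say that $X$ *has $m$-hubs* if every $m$-tuple of points has a hub.

In a normed space, the arithmetic mean is a hub. The definition relaxes the metric mean of Doss (1949), which requires $d(c,x)$ to be at most the average of all $m$ distances. The next proof compares the player with the average of several offline players, a standard device (see Borodin et al., 1992). Recall that a space is *proper* if its closed balls are compact.

**Lemma 2.2.** *Let $X$ be a proper geodesic space, or the vertex set of a connected locally finite graph with its path metric. If $m>4R(X)$, then $X$ has $m$-hubs.*

*Proof.* Fix $y_1,\dots,y_m$. For a closed ball $B$ and a point $x$, set

$$a(B)=\frac12\sum_{i=1}^m d(y_i,B),\qquad \Delta(x)=\sup_B\big[d(x,B)-a(B)\big].$$

We have $\Delta(x)\le\max_i d(x,y_i)$, so $\Delta$ is finite and $1$-Lipschitz. A ball containing all the $y_i$ shows that the sublevel sets of $\Delta$ are bounded. Hence $\Delta$ attains its minimum at some point $x$.

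Suppose that $\Delta(x)=2\eta>0$, and fix an $(m/4)$-competitive algorithm. At each turn, the adversary can request a ball with $d(x_{t-1},B_t)\ge a(B_t)+\eta$. With $A=\sum_{t\le T}a(B_t)$, this gives $\mathtt{cost}_T\ge A+\eta T$.

The $i$-th offline player goes to $y_i$ and serves each request by a round trip from there. It pays at most $d(x_0,y_i)+2\sum_t d(y_i,B_t)$. Averaging over $i$ gives $\mathtt{opt}_T\le D+4A/m$, where $D$ does not depend on $T$. Therefore $\eta T\le mD/4$ for all $T$, which is impossible. We conclude that $\Delta(x)\le0$.

Now let $c\in X$, and let $r'\ge r$ be the two largest of the numbers $d(c,y_i)$. For $B=\bar B(c,r)$, we have $d(p,B)=\max(d(c,p)-r,0)$ for all $p$. In the graph case, this uses that $r$ is an integer. Thus $a(B)=(r'-r)/2$, and $d(c,x)\le r+a(B)=(r+r')/2$. ∎

The same proof works if an additive constant is allowed in Definition 1.1, so our lower bounds hold under that convention too.

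**Lemma 2.3.** *Having $m$-hubs is preserved by rescaling the metric, and by pointed Gromov–Hausdorff convergence to a proper space.*

*Proof.* The first claim is clear. For the second, approximate $y_1,\dots,y_m$ by tuples in the converging spaces. Taking $c$ to be the first point of each tuple shows that their hubs stay at bounded distance from the base points. A subsequence of the hubs therefore converges to a point $x$. Any $c$ in the limit space can be approximated as well, and the sum of the two largest of $m$ numbers is continuous. Hence $x$ is a hub. ∎

## 3 Carnot-Group Preliminaries

**Definition 3.1.** A *Carnot group of step $s$* is a connected, simply connected Lie group $G$ with Lie algebra $\mathfrak g=V_1\oplus\dots\oplus V_s$, where $[V_1,V_j]=V_{j+1}$, $V_s\ne0$ and $V_{s+1}=0$. A Lipschitz curve is *horizontal* if its left-translated velocity lies in $V_1$ almost everywhere. A norm on $V_1$ assigns a length to such curves, and the *sub-Finsler distance* $d$ is the infimum of these lengths.

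This distance is left-invariant, proper and geodesic, and it induces the manifold topology. Any two points are joined by a shortest horizontal curve. The case $s=1$ gives exactly the finite-dimensional normed spaces. We refer to Le Donne (2015) and Breuillard (2014) for background.

We identify $G$ with $\mathfrak g$ through the exponential map. The product $xy$ is then a polynomial in $x$ and $y$, the identity is $0$, and $(tx)(t'x)=(t+t')x$ for real $t,t'$. Every $z\in V_s$ is central and satisfies $xz=x+z$. The linear map $\delta_\lambda$ that multiplies $V_j$ by $\lambda^j$ is an automorphism, and it multiplies distances by $\lambda>0$. We write

$$f(x)=d(0,x),\qquad\text{so that}\qquad d(x,y)=f(x^{-1}y).$$

We also fix a Euclidean norm $|\cdot|$ on $\mathfrak g$ for which the layers are orthogonal.

The following three lemmas are proved in Appendix A. The first is standard.

**Lemma 3.2.** *On every bounded set, $f$ is $1/s$-Hölder with respect to $|\cdot|$.*

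The second lemma says that a sphere has a dent where it meets the top layer. For the Heisenberg group, this is a familiar feature of the sub-Riemannian ball.

**Lemma 3.3.** *Let $s\ge2$, and let $z\in V_s$ satisfy $f(z)=1$. There are $v_1,\dots,v_N\in V_1$ with $0\in\operatorname{conv}\{v_1,\dots,v_N\}$ such that*

$$f(\theta z+\varepsilon v_i)\le\theta^{1/s}-\varepsilon+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0,$$

*for each $i$, uniformly in $\theta\in[\frac12,\frac32]$.*

The third lemma locates the hub of a short segment. It is much sharper than the bound obtained by comparing $d$ with $|\cdot|$.

**Lemma 3.4.** *There is a constant $C$ such that, for all sufficiently small $\xi\in\mathfrak g$, every hub $x$ of the points $\frac1m\xi,\frac2m\xi,\dots,\xi$ satisfies $|x|\le C|\xi|$.*

## 4 Infinite Competitive Ratio for Any Non-Abelian Carnot Group

**Theorem 1.2 (restated).** *A locally compact, geodesic, homogeneous and self-similar metric space is chaseable if and only if it is isometric to a finite-dimensional normed space.*

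Finite-dimensional normed spaces are chaseable by Sellke (2023). By Le Donne's characterization and Lemma 2.2, the converse follows from the next theorem.

**Theorem 4.1.** *A sub-Finsler Carnot group of step $s\ge2$ does not have $m$-hubs for any $m\ge2$.*

*Proof.* Suppose that $G$ has $m$-hubs. Fix $z\in V_s$ with $f(z)=1$, take $v_1,\dots,v_N$ from Lemma 3.3, and put $\mu=1/(2m^2)$. Constants may depend on these data.

We will show that hubs make $f$ almost convex near $z$, up to a small error in its argument. This should contradict the dent. However, $f$ is only known to be $1/s$-Hölder, so the error could hide the dent entirely. We therefore first use the almost-convexity to improve the Hölder exponent at the relevant scales.

**Using a Hub Twice.** We claim that for all $\theta\in\mathbb R$ and all sufficiently small $u,\xi\in\mathfrak g$,

$$f(\theta z+u)\le\frac14\sum_{l=1}^4 f(\theta z+u+\tau_l\xi+E_l)\tag{1}$$

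for some vectors $E_l$ with $|E_l|\le C|u||\xi|$ and some numbers $\tau_l$ with

$$|\tau_l|\le1,\qquad\frac14\sum_{l=1}^4\tau_l^2\ge\mu.\tag{2}$$

Let $x$ be a hub of the points $y_i=\frac im\xi$, and put $h=x(\theta z+u)x^{-1}$. Then $f(\theta z+u)=d(x,hx)$. The hub property with center $hx$ gives a two-element set $I$ such that

$$d(x,hx)\le\frac12\sum_{i\in I}d(y_i,hx)=\frac12\sum_{i\in I}d(h^{-1}y_i,x).$$

The hub property with center $h^{-1}y_i$ gives a two-element set $J_i$ such that

$$d(h^{-1}y_i,x)\le\frac12\sum_{j\in J_i}f(y_i^{-1}hy_j).$$

To each of the four pairs $(i,j)$ we attach $\tau=(j-i)/m$. At least two of the pairs have $i\neq j$, which gives (2). Since $z$ is central,

$$y_i^{-1}hy_j=\theta z+u+\tau\xi+E,\qquad\text{where}\qquad E=y_i^{-1}xux^{-1}y_j-u-\tau\xi.$$

Regard $E$ as a polynomial in independent variables $u$, $x$ and $\xi$. It vanishes when $u=0$, and it vanishes when $x=\xi=0$. Hence $|E|\le C|u|(|x|+|\xi|)$ near the origin. Lemma 3.4 bounds $|x|$ by a multiple of $|\xi|$, and (1) follows.

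**Adding a Linear Term.** Moving along $z$ changes $f$ at a nonzero rate. We use this to insert a free linear term into (1). Define

$$q(\theta)=\theta^{1/s}+(\theta-1)^2,\qquad F(u)=\max_{1/2\le\theta\le3/2}\big[f(\theta z+u)-q(\theta)\big].$$

By Lemma 3.2, $f$ has a Hölder constant $H\ge1$ on the set of points $\theta z+u$ with $\theta\in[\frac12,\frac32]$ and $|u|\le1$. Together with $f(\theta z)=\theta^{1/s}$ and Lemma 3.3, this gives

$$F(0)=0,\qquad F(\varepsilon v_i)\le-\varepsilon+o(\varepsilon),\qquad|F(u)-F(u')|\le H|u-u'|^{1/s}\quad(|u|,|u'|\le1).\tag{3}$$

If $\theta$ attains the maximum defining $F(u)$, then $(\theta-1)^2\le2H|u|^{1/s}$. So for small $u$, we have $|\theta-1|\le\frac14$ and $q'(\theta)\ge\frac1{2s}$.

Given a small $\sigma\in\mathbb R$, put $\zeta=\sigma/q'(\theta)$ and apply (1) with $\xi-\zeta z$ in place of $\xi$. The $l$-th term on the right is at most

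$$F(u+\tau_l\xi+E_l)+q(\theta-\tau_l\zeta).$$

Since $q''\le2$, we have $q(\theta-\tau_l\zeta)\le q(\theta)-\tau_l\sigma+\zeta^2$. We obtain constants $C_0$ and $r_0\in(0,1]$ such that, whenever $|u|,|\xi|,|\sigma|\le r_0$,

$$0\le\frac14\sum_{l=1}^4\big[F(u+\tau_l\xi+E_l)-F(u)-\tau_l\sigma\big]+C_0\sigma^2,\qquad|E_l|\le C_0|u|\big(|\xi|+|\sigma|\big),\tag{4}$$

for some $E_l$ and some $\tau_l$ satisfying (2). The rest of the proof uses only (3) and (4).

**Improving the Hölder Exponent.** Put $\beta=\frac1{8s}$, $\alpha=1-\beta\ge\frac78$ and $K=\max_i|v_i|$. We claim that there are constants $\Lambda,r_1>0$ such that, for all sufficiently small $\varepsilon>0$,

$$F(u)\le F(a)+\Lambda|u-a|^\alpha+\varepsilon^2\qquad\text{whenever }|a|\le K\varepsilon\text{ and }|u-a|\le r_1.\tag{5}$$

We compare $F$ with a concave power of the distance, as in the regularity method of Ishii and Lions (1990). Let $r_1\le r_0/2$ be small, and define $\Lambda$ by $\Lambda(r_1/2)^\alpha=Hr_1^{1/s}$.

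Suppose that (5) fails for some $a$. Let $u$ maximize $F(u)-\Lambda|u-a|^\alpha$ over $|u-a|\le r_1$, and write $r=|u-a|$ and $W=\Lambda r^\alpha$. The Hölder bound in (3) gives $W+\varepsilon^2<Hr^{1/s}$. With the definition of $\Lambda$, this yields

$$(\varepsilon^2/H)^s<r<r_1/2\qquad\text{and}\qquad r\le W\le Hr_1^{1/s}.$$

Apply (4) with $\xi=(u-a)/4$ and $\sigma=\alpha W/4$, which is permitted when $r_1$ and $\varepsilon$ are small. Then $|E_l|\le\omega r$, where

$$\omega=\frac{C_0(K\varepsilon+r)W}{r}=C_0\big(K\Lambda\varepsilon r^{-\beta}+W\big)\le C_0\big(K\Lambda H^{1/8}\varepsilon^{3/4}+Hr_1^{1/s}\big).$$

By choosing first $r_1$ and then $\varepsilon$ small enough, independently of $a$, we ensure that

$$2\omega+C_0W<\beta\mu/64.\tag{6}$$

The point $u+\tau_l\xi+E_l$ lies within distance $r(1+\tau_l/4+\omega)<r_1$ of $a$. The maximality of $u$ and Taylor's formula give

$$F(u+\tau_l\xi+E_l)-F(u)\le W\Big[\Big(1+\frac{\tau_l}4+\omega\Big)^\alpha-1\Big]\le\tau_l\sigma+W\Big(2\omega-\frac{\beta\tau_l^2}{64}\Big).$$

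Substituting into (4) and using (2), we get $0\le W(2\omega-\beta\mu/64+C_0W)$. This contradicts (6), and so (5) holds.

**Ruling Out the Dent.** For a probability vector $p\in\mathbb R^N$, write $v(p)=\sum_ip_iv_i$. Take $\varepsilon$ small, and let $p$ maximize

$$\Psi(p)=F(\varepsilon v(p))+\frac\varepsilon2\sum_ip_i^2$$

over all probability vectors. Since $0$ lies in the convex hull of the $v_i$, the maximum is positive. Put $\kappa=\varepsilon^{1/4}$.

Suppose first that at most one coordinate of $p$ is at least $\kappa$. Then $|v(p)-v_i|=O(\kappa)$ for some $i$. By (3), and by (5) with $a=\varepsilon v_i$,

$$\Psi(p)\le-\varepsilon+o(\varepsilon)+O(\varepsilon^{5\alpha/4})+\varepsilon/2.$$

As $5\alpha/4>1$, this is negative for small $\varepsilon$, a contradiction.

Hence $p_i,p_j\ge\kappa$ for some $i\ne j$, and $p+\tau\kappa(e_i-e_j)$ is a probability vector whenever $|\tau|\le1$. Set

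$$u=\varepsilon v(p),\qquad\xi=\varepsilon\kappa(v_i-v_j),\qquad\sigma=-\varepsilon\kappa(p_i-p_j).$$

The maximality of $p$ says that

$$F(u+\tau\xi)-F(u)-\tau\sigma\le-\varepsilon^{3/2}\tau^2\qquad(|\tau|\le1).$$

For these choices, (4) has $\sigma^2=O(\varepsilon^2)$ and $|E_l|=O(\varepsilon^2)$. Since $|u+\tau_l\xi|\le K\varepsilon$, inequality (5) gives

$$F(u+\tau_l\xi+E_l)\le F(u+\tau_l\xi)+O(\varepsilon^{7/4}).$$

Thus (4) implies $0\le-\mu\varepsilon^{3/2}+O(\varepsilon^{7/4})$, which is false for small $\varepsilon$. ∎

## 5 Ball Chasing over Groups of Polynomial Growth

**Theorem 1.3 (restated).** *Let $\Gamma$ be a finitely generated group of polynomial growth. If $\Gamma$ is not virtually abelian, then no word metric on $\Gamma$ is chaseable. If $\Gamma$ is virtually abelian, then some word metric on $\Gamma$ is chaseable.*

*Proof.*

**The Lower Bound.** By Gromov (1981), $\Gamma$ has a torsion-free nilpotent subgroup of finite index. Let $s$ be its nilpotency class. By Pansu (1983), for every $S$ the spaces $(\Gamma,d_S/k)$ converge as $k\to\infty$, in the pointed Gromov–Hausdorff sense, to a sub-Finsler Carnot group of step $s$ (see also Breuillard, 2014, Corollary 1.9).

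If $\Gamma$ is not virtually abelian, then $s\ge2$. If $R(\Gamma,d_S)$ were finite, Lemmas 2.2 and 2.3 would give the limit $m$-hubs for some $m$, contrary to Theorem 4.1.

**Choosing the Generators.** If $\Gamma$ is finite, take $S=\Gamma$. Every ball is then a point or the whole group, and $R=1$.

Now let $\Gamma$ be infinite and virtually abelian. It has a normal subgroup $A\cong\mathbb Z^n$ of finite index, with $n\ge1$. Conjugation by $g$ acts on $A$ by a matrix $L_g\in GL_n(\mathbb Z)$, and these matrices form a finite group. Fix coset representatives $t_1,\dots,t_k$, write $gt_i=a_i(g)\,t_{g(i)}$ with $a_i(g)\in A$, and set $b(g)=\frac1k\sum_ia_i(g)\in\mathbb R^n$. Expanding $ght_i$ shows that

$$b(gh)=b(g)+L_gb(h),\qquad b(ah)=a+b(h)\quad(a\in A).$$

Let $P$ be the convex hull of all the vectors $\pm L_ge_i$, and let $\|\cdot\|$ be the norm with unit ball $P$. Each $L_g$ preserves this norm, so $\|b(g^{-1}h)\|=\|b(h)-b(g)\|$. The set

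$$S=\{g\in\Gamma:\|b(g)\|\le n\}$$

is finite and symmetric, and it contains the identity.

We claim that $S^r=\{g:\|b(g)\|\le rn\}$ for every integer $r\ge1$. The inclusion $\subseteq$ is the triangle inequality. Conversely, suppose that $n<\|b(g)\|\le rn$. By Carathéodory's theorem, $b(g)$ is a nonnegative combination of at most $n$ vertices of one facet of $P$, with coefficients summing to $\|b(g)\|$. Some vertex $a\in A$ has coefficient at least $1$, and then $\|b(a^{-1}g)\|=\|b(g)\|-1$. After at most $(r-1)n$ such steps, we reach $S$. Any product of at most $n$ vertices lies in $S$, so $g\in S^r$.

Thus $S$ generates $\Gamma$, and

$$\tfrac1n\|b(g)-b(h)\|\le d_S(g,h)\le\tfrac1n\|b(g)-b(h)\|+1.\tag{7}$$

We may assume that all requested radii are integers. To the ball $B=\bar B(c,r)$ we attach the polytope $\hat B=b(c)+rnP$. Then $B\subseteq b^{-1}(\hat B)$, with equality when $r\ge1$.

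**Two Facts about Intersections.** There is a constant $C$ with the following properties. Let $B_1,\dots,B_j$ be any balls with nonempty intersection $I$, and let $Q=\bigcap_t\hat B_t$.

(a) Every $w\in\mathbb R^n$ satisfies $\operatorname{dist}(w,Q)\le C\max_t\operatorname{dist}(w,\hat B_t)$.

(b) For every $w\in Q$, there is $g\in I$ with $\|b(g)-w\|\le C$.

All of these polytopes are defined by upper bounds on the same finitely many rational linear functionals $\ell$, one for each facet of $P$. Fact (a) is therefore the error bound of Hoffman (1952), whose constant depends only on these functionals and the norm.

For (b), we use the proximity argument of Cook et al. (1986). If some $B_t=\{c\}$ has radius $0$, take $g=c$. Otherwise, pick $h\in I$. The vector $w-b(h)$ lies in one of finitely many closed cones on which no $\ell$ changes sign. Fix a finite set of integer generators $u_i$ for each cone. Write $w-b(h)=\sum_i\lambda_iu_i$ with $\lambda_i\ge0$, and put $g=ah$ with $a=\sum_i\lfloor\lambda_i\rfloor u_i$. Each $\ell(b(g))$ lies between $\ell(b(h))$ and $\ell(w)$, so $g\in I$. Moreover, $\|b(g)-w\|\le\sum_i\|u_i\|$.

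**The Algorithm.** Divide the requests into phases, starting a new phase whenever the new request misses the intersection of the current phase. Let $I_t$ be the intersection of the requests of the current phase up to time $t$, and let $Q_t$ be the intersection of their polytopes.

Run Sellke's $n$-competitive algorithm in $(\mathbb R^n,\|\cdot\|)$ on $Q_1,Q_2,\dots$, starting from $w_0=b(x_0)$. It produces points $w_t\in Q_t$. Our player stays in place if $x_{t-1}\in I_t$. Otherwise, it uses (b) to move to a point $x_t\in I_t$ with $\|b(x_t)-w_t\|\le C$.

**Bounding the Cost.** If $\mathtt{opt}_T=0$, the player never moves, so assume that $\mathtt{opt}_T\ge1$. An optimal trajectory must move between the first request of each phase and the first request of the next. Hence there are at most $\mathtt{opt}_T+1$ phases.

Consider the optimal position $y$ at the end of a phase. By (a) and (7), the distance from $b(y)$ to the last polytope $Q_t$ of the phase is at most $Cn$ times the optimal cost within the phase. An offline player in $\mathbb R^n$ can spend the whole phase at the nearest point of that polytope. The sequence $(Q_t)$ therefore has offline cost $O(\mathtt{opt}_T)$, and so

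$$V:=\sum_t\|w_t-w_{t-1}\|=O(\mathtt{opt}_T).$$

Split each phase greedily into blocks during which $w_t$ stays within distance $1$ of its first value. There are at most $\mathtt{opt}_T+1+V$ blocks. During a block, our player moves only to elements whose image under $b$ lies in one ball of radius $C+1$, and there are $O(1)$ such elements. It never moves to the same element twice in a phase, because the sets $I_t$ decrease. Hence it makes $O(\mathtt{opt}_T)$ moves.

By (7), their total length is at most $V/n$ plus a constant per move. This is $O(\mathtt{opt}_T)$. ∎

## 6 Infinite Competitive Ratio for Any Manifold with a Cut Point

**Theorem 1.4 (restated).** *If a complete, connected, smooth Riemannian manifold $M$ without boundary is chaseable, then all of its geodesics are globally minimizing. If it is also a doubling Riemannian cover of a closed manifold, or has nonnegative Ricci curvature, then it is Euclidean.*

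*Proof.* By Lemma 2.2, $M$ has $m$-hubs for some $m$. Let $O$ be the set of points $p$ such that $d(p,\exp_pu)<|u|$ for some $u\in T_pM$. This set is open. Suppose that it is nonempty.

**Finding a Common Direction.** Bishop (1977) proved that the points joined to $p$ by at least two minimizing geodesics are dense in the cut locus of $p$. So each $p\in O$ is joined to some point by two minimizing geodesics, with distinct unit initial vectors $u_+$ and $u_-$. These satisfy $\pm\langle u_\pm,u_+-u_-\rangle>0$.

Work in a coordinate chart $U\subseteq O$. For a rational vector $w$ and an integer $k\ge1$, let $A_{w,k}$ be the set of $p\in U$ for which there are a point $c$ and two minimizing geodesics from $p$ to $c$ with

$$1/k\le d(p,c)\le k,\qquad\langle u_+,w\rangle_p\ge1/k,\qquad\langle u_-,w\rangle_p\le-1/k.$$

These countably many sets are closed in $U$ and cover $U$. By Baire's theorem, one of them has an interior point. After an affine change of coordinates, that point is $0$ and the metric tensor at $0$ is the standard one.

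**Locating the Hub.** Let $x_\varepsilon$ be a hub of the points $y_i=i\varepsilon w$, $1\le i\le m$. Then $x_\varepsilon=O(\varepsilon)$, so $x_\varepsilon/\varepsilon\to x$ along some sequence $\varepsilon\to0$. For points of size $O(\varepsilon)$, the distance $d$ is Euclidean up to $o(\varepsilon)$. The hub property therefore gives

$$|c-x|\le\max_i|c-iw|\qquad\text{for all }c\in\mathbb R^n.$$

A segment is the intersection of the Euclidean balls that contain it. Hence $x=tw$ for some $t\in[1,m]$.

**Violating the Hub Property.** For small $\varepsilon$, we have $x_\varepsilon\in A_{w,k}$. Let $c$ and $u_\pm$ be the corresponding data, which depend on $\varepsilon$. Fix $\rho\in(0,1/k)$ below half the injectivity radius on a compact neighborhood of $0$, and set $c_\pm=\exp_{x_\varepsilon}(\rho u_\pm)$.

Near $x_\varepsilon$, the functions $d(c_\pm,\cdot)$ are smooth with uniformly bounded second derivatives. Their gradients at $x_\varepsilon$ are $-u_\pm$. Since $c_\pm$ lie on minimizing geodesics from $x_\varepsilon$ to $c$,

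$$d(c,y_i)-d(c,x_\varepsilon)\le d(c_\pm,y_i)-d(c_\pm,x_\varepsilon)=-\varepsilon(i-t)\langle u_\pm,w\rangle+o(\varepsilon).$$

For one of the two signs, the right side is at most $-\varepsilon|i-t|/k+o(\varepsilon)$. If $i\ne j$, then $|i-t|+|j-t|\ge1$, and so

$$d(c,y_i)+d(c,y_j)\le2d(c,x_\varepsilon)-\varepsilon/k+o(\varepsilon).$$

For small $\varepsilon$, this contradicts the definition of a hub. Hence $O$ is empty and every geodesic minimizes. In particular, $M$ is simply connected and has no conjugate points.

**Rigidity.** Suppose that $M$ is doubling and covers a closed manifold $M_0$. Then $M$ is the universal cover, and $\pi_1(M_0)$ has polynomial growth because its orbits are uniformly discrete in $M$. Extending the theorem of Burago and Ivanov (1994) on tori, Lebedeva (2005) proved that a closed manifold without conjugate points whose fundamental group has polynomial growth is finitely covered by a flat torus. So $M$ is Euclidean.

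Suppose instead that $M$ has nonnegative Ricci curvature. By Cheeger and Gromoll (1971), such a manifold splits isometrically as $\mathbb R\times M'$ once it contains a line. The factor $M'$ again has nonnegative Ricci curvature and only minimizing geodesics. Induction on the dimension finishes the proof. ∎

## A Proofs of the Carnot-Group Lemmas

*Proof of Lemma 3.2.* Let $0<|w|\le1$ and $\lambda=|w|^{1/s}$. Then $|\delta_{1/\lambda}w|\le1$, so $f(w)=\lambda f(\delta_{1/\lambda}w)\le C|w|^{1/s}$. With a larger constant, the same bound holds on any bounded set. For $x,y$ in a bounded set, we have $|x^{-1}y|\le C|x-y|$, because the product is polynomial. The lemma now follows from $|f(x)-f(y)|\le f(x^{-1}y)$. ∎

*Proof of Lemma 3.3.* Let $\gamma:[0,1]\to G$ be a shortest horizontal curve from $0$ to $z$ with unit speed, and let $\nu(t)\in V_1$ be its left-translated velocity. The $V_1$-component of $z$ equals $\int_0^1\nu$, and it vanishes because $s\ge2$.

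Let $t\in(0,1)$ be a Lebesgue point of $\nu$, and put $p_\varepsilon=\gamma(t)^{-1}\gamma(t+\varepsilon)$. The point $\delta_{1/\varepsilon}p_\varepsilon$ is the endpoint of the horizontal curve from $0$ with velocity $\nu(t+\varepsilon\,\cdot)$ on $[0,1]$. These velocities converge in $L^1$ to the constant $\nu(t)$. Hence $\delta_{1/\varepsilon}p_\varepsilon\to\nu(t)$, that is, $d(p_\varepsilon,\varepsilon\nu(t))=o(\varepsilon)$.

Since $z$ is central,

$$d(p_\varepsilon,z)=d\big(\gamma(t+\varepsilon),z\gamma(t)\big)\le d\big(\gamma(t+\varepsilon),z\big)+d\big(z,z\gamma(t)\big)=(1-t-\varepsilon)+t.$$

Therefore $f(z-\varepsilon\nu(t))=d(\varepsilon\nu(t),z)\le1-\varepsilon+o(\varepsilon)$.

In finite dimension, the mean of an integrable function lies in the convex hull of its values on any set of full measure. So there are Lebesgue points $t_1,\dots,t_N$ such that $0$ is in the convex hull of the vectors $v_i=-\nu(t_i)$. This proves the case $\theta=1$. The general case, with uniformity, follows from

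$$f(\theta z+\varepsilon v_i)=\theta^{1/s}f\big(z+\theta^{-1/s}\varepsilon v_i\big).\qquad∎$$

*Proof of Lemma 3.4.* The hub property with center $g^{-1}$ gives

$$f(gx)\le\max_{0\le t\le1}f\big(g\,(t\xi)\big)\qquad\text{for every }g\in G.\tag{8}$$

Taking $g=0$ shows that $|x|\le1$ once $\xi$ is small. Assume that $x\ne0$, and let $k=\lceil1/|x|\rceil$. Then $x^k=kx$ satisfies $1\le|x^k|\le2$, so

$$f(x^k)\ge c_0:=\min_{1\le|y|\le2}f(y)>0.$$

For $1\le j\le k$ and any $g$, apply (8) to $gx^{j-1}$. For some $t\in[0,1]$, we obtain

$$f(gx^j)\le f\big(gx^{j-1}(t\xi)\big)=f(g\,w\,x^{j-1}),\qquad\text{where }w=x^{j-1}(t\xi)x^{1-j}=t\operatorname{Ad}_{x^{j-1}}\xi.$$

Since $|x^{j-1}|\le2$, we have $|w|\le C_1|\xi|$ for a constant $C_1$. Using this step for $j=k,k-1,\dots,1$ produces $w_1,\dots,w_k$ with

$$c_0\le f(x^k)\le f(w_1\cdots w_k),\qquad|w_i|\le C_1|\xi|.$$

In the left-invariant Riemannian metric defined by $|\cdot|$, the product $w_1\cdots w_k$ lies within distance $C_1k|\xi|$ of $0$. Since $f$ is continuous and $f(0)=0$, it follows that $k|\xi|\ge c_1$ for a constant $c_1>0$. Hence $|x|\le2/k\le(2/c_1)|\xi|$. ∎
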